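# From Shapes to Shapes and Back: Deciding the Existence of Reversible Conjunctive CONSTRUCT Migrations between ALCHOI Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARQL CONSTRUCT queries can migrate graphs that satisfy one set of SHACL shapes to graphs that satisfy another. Shape inference predicts the result of a given query. We consider the situation in which only the two schemas are given, and ask whether data can be moved in both directions so that every round trip returns the original graph. Our migrations are finite unions of conjunctive CONSTRUCT queries without blank nodes. Our shapes are the ALCHOI shapes of Seifer et al., which have no recursion and no counting. Although the size of the queries is not bounded in advance, we prove that the question is decidable. For shapes without nominals we construct a complete invariant: a structure of exponential size such that two schemas admit a reversible migration exactly when their structures are isomorphic. By Babai's isomorphism algorithm, the nominal-free problem is in ExpTime. It is ExpTime-hard already for Simple SHACL.

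## 1 Introduction

Schemas of knowledge graphs get refactored. Derived classes are stored or dropped, properties are split or inverted, and information moves from a node to its neighbours. CONSTRUCT queries carry the data along, and Seifer, Hernández, Lämmel and Staab [17] infer shapes that hold on the result. As they observe, such shapes may admit graphs that the query never produces. The query may also forget part of its input.

A refactoring avoids both effects if it can be undone on every graph that is valid for either schema. Applications can then edit the data under whichever schema they prefer. We ask whether the shapes alone tell us that such a migration exists.

Logical equivalence does not answer this, since the vocabularies may be unrelated. Counting valid graphs does not answer it either (Example 3). A search through all queries does not stop when the answer is no.

We prove three results for migrations given by finite unions of conjunctive CONSTRUCT queries without blank nodes.

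1. For the ALCHOI shapes of [17], there are only finitely many reversible migrations between two schemas, up to their effect on valid graphs. Whether one exists is decidable (Theorem 1).
2. Without nominals, schemas are classified up to reversible migration by a finite structure computable in exponential time (Theorem 2). Shapes may use negation, disjunction, inverse roles and arbitrary nesting.
3. Without nominals, the problem is ExpTime-complete, and hardness holds for Simple SHACL (Theorem 3).

**Outline.** Sections 2 and 3 fix the formalism and the problem. Section 4 bounds the queries. Sections 5 and 6 construct the invariant, first by folding the graph of types and then by counting valid graphs with signed weights. Section 7 covers earlier work and Section 8 concludes. All proofs are in Appendix A.

## 2 Foundations

### 2.1 Graphs and Shapes

A *vocabulary* σ is a finite set of concept names and role names. A *role* ρ is a role name p or its inverse p⁻. A *σ-graph* is a finite set of assertions a:A and (a,b):p, over an infinite supply of individual names. We read (a,b):p⁻ as (b,a):p, and put roles_G(a,b) = {ρ | (a,b):ρ ∈ G}.

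**Definition 1 (Shapes [17]).** An *ALCHOI shape* is an axiom ψ ⊑ C, where

ψ ::= A | ∃ρ.⊤

C ::= ⊤ | ⊥ | A | {o} | ¬C | C ⊓ C | C ⊔ C | ∃ρ.C | ∀ρ.C.

It is *nominal-free* if it contains no concept {o}. It is a *Simple SHACL shape* if C is A, ∃ρ.A or ∀ρ.A. A *schema* S consists of a vocabulary σ and finitely many shapes over σ. A graph is *valid* for S if it is a σ-graph that, read as a finite interpretation, satisfies all these shapes.

We compare schemas S₁ and S₂ with vocabularies σ₁ and σ₂ and total size n. Let O be the set of individual names in their shapes. We regard each graph as living on a finite set V ⊇ O of *nodes*. Nodes that occur in no assertion do not affect validity. Nodes outside O are *anonymous*. The valid graphs for Sᵢ on V form a set Mᵢ(V), ordered by inclusion.

Maps between node sets always fix O. Such a map h is a *homomorphism* G → G′ if h(G) ⊆ G′. It is *strict* if, in addition, a and h(a) always have the same concept names, and anonymous nodes have anonymous images.

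### 2.2 Migrations

A *Simple Conjunctive CONSTRUCT Query* (SCCQ) [17] has the form H ← P. The template H and the pattern P are finite sets of assertions that may contain variables in place of individual names, and every variable of H occurs in P. The result on G is the union of all μ(H) with μ(P) ⊆ G.

**Definition 2 (Migration).** A *migration* q is a finite set of SCCQs. Its result q(G) is the union of their results.

We need sets of queries because a single SCCQ returns nothing as soon as one part of its pattern fails. It cannot even copy two independent concept names.

### 2.3 Types

Write ∀ρ.C as ¬∃ρ.¬C. The *closure* cl(S) consists of the subconcepts of the shapes, the concept names in σ, and all concepts {o} and ∃ρ.{o} with o ∈ O and ρ over σ. The *type* t_G(a) is the set of members of cl(S) that a satisfies in G. A homomorphism h: G → G′ is *witnessed* if, whenever ∃ρ.C ∈ t_G′(h(a)), there is an assertion (a,b):ρ ∈ G with C ∈ t_G′(h(b)).

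**Lemma 1.**

(a) *A strict witnessed homomorphism G → G′ preserves types. In particular, G is valid if G′ is.*

(b) *Let the graphs Gⱼ be valid, and let maps hⱼ from their node sets jointly cover V. If nodes with the same image have the same type, then ⋃ hⱼ(Gⱼ) is valid and every hⱼ preserves types.*

## 3 Formal Problem Statement

**Definition 3 (Reversibility).** A migration q from S₁ to S₂ is *reversible* if there is a migration q′ such that q and q′ are mutually inverse bijections between the graphs valid for S₁ and those valid for S₂. The schemas are then *interchangeable*.

> **Problem** INTERCHANGEABLE : (S₁, S₂) ↦ {YES, NO}
>
> **Input:** Two schemas S₁ and S₂.
>
> **Output:** Is there a reversible migration from S₁ to S₂?

**Example 1.** Let

S₁ = {A ⊑ ∃p.A, A ⊑ ∀p⁻.A},

S₂ = {B ⊑ ∃p.B ⊓ ∃p⁻.⊤, B ⊑ ∀p⁻.(B ⊔ ∀p⁻.⊥)}.

These schemas are interchangeable. Both migrations copy p. One adds {y:B} ← {(x,y):p, y:A}, and the other adds {x:A} ← {(x,y):p, y:B}.

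**Example 2.** The schema {∃p.⊤ ⊑ A ⊔ B, A ⊑ ¬B} is interchangeable with {∃r.⊤ ⊑ A, ∃s⁻.⊤ ⊑ B, A ⊑ ¬B}. Edges leaving an A become r-edges, and edges leaving a B become reversed s-edges.

**Example 3.** Both {A ⊑ B, A ⊑ E} and {B ⊑ A, E ⊑ A} have 5ᵐ valid graphs on m nodes. On one node, the first has two minimal nonempty valid graphs and the second has one. By Proposition 1 below, they are not interchangeable.

## 4 Bounding Reversible Migrations

We first replace the queries by a property that does not mention syntax.

**Definition 4 (Equivalence).** An *equivalence* Φ is a family of bijections M₁(V) → M₂(V), one for each V, such that a map is a homomorphism G → G′ if and only if it is a homomorphism ΦG → ΦG′.

Taking identity maps shows that Φ and Φ⁻¹ preserve inclusion.

**Proposition 1.** *Every reversible migration computes an equivalence.*

An equivalence commutes with duplicating nodes and with gluing them.

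**Lemma 2.** *Let Φ be an equivalence, and let G and all Gⱼ be valid for S₁.*

(a) *If π maps a set onto the nodes of G and π⁻¹(O) = O, then π⁻¹(G) is valid and Φ(π⁻¹(G)) = π⁻¹(ΦG).*

(b) *If ⋃ hⱼ(Gⱼ) and ⋃ hⱼ(ΦGⱼ) are both valid, then Φ maps the first to the second.*

It follows that an equivalence can relabel an edge between anonymous nodes, but cannot create, delete or move one.

**Proposition 2.** *Let Φ be an equivalence. For every valid G and all anonymous nodes a, b there is a bijection*

λ^G_ab : roles_G(a,b) → roles_ΦG(a,b).

*These bijections satisfy λ^G_ba(ρ⁻) = λ^G_ab(ρ)⁻. If h: G → G′ is a homomorphism of valid graphs and h(a), h(b) are anonymous, then λ^G_ab is a restriction of λ^G′_h(a)h(b).*

**Corollary 1.** *Between Simple SHACL schemas, a reversible migration acts on role assertions by a fixed bijective renaming of role names, some of which may be inverted.*

Call the pair (t_G(a), t_ΦG(a)) the *joint type* of a. Gluing nodes of equal joint type is harmless for both schemas, so it commutes with Φ. This gives a pumping argument whose bound does not depend on Φ.

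**Theorem 1.** *For ALCHOI schemas, the maps computed by reversible migrations are exactly the equivalences. Each is computed by a migration that uses no individual names outside O and whose patterns have at most doubly exponentially many variables in n. Hence there are finitely many such maps, and* INTERCHANGEABLE *is decidable.*

## 5 Folding the Type Graph

In this section and the next, all schemas are nominal-free, so O = ∅.

### 5.1 Frames

Proposition 2 suggests separating the edges of a graph from their labels.

**Definition 5 (Frames and Decorations).** A *frame* F is a finite undirected multigraph in which each edge, including each loop, consists of two opposite *darts*. A *frame map* acts on nodes and darts, and preserves sources, targets and opposites.

A *decoration* of F assigns a set names(a) of concept names to each node and a role to each dart, with inverse roles on opposite darts. It denotes a graph, and is *valid* if that graph is. A frame map m between decorated frames is a *homomorphism* if it preserves roles and names(a) ⊆ names(m(a)) for all a.

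We view a graph G as a decorated frame with one dart (a,ρ,b) for each ρ ∈ roles_G(a,b). The two notions of homomorphism then agree.

**Proposition 3.** *Every equivalence extends to a family Ψ of bijections, from the S₁-valid to the S₂-valid decorations of each frame, such that a frame map is a homomorphism G → G′ if and only if it is a homomorphism ΨG → ΨG′. Conversely, every such family induces an equivalence.*

### 5.2 Skeletons

The *type graph* U of S has as nodes the types realized in valid graphs. A type carries the concept names it contains. The assertion (τ,υ):ρ belongs to U if

- C ∈ υ implies ∃ρ.C ∈ τ, for all ∃ρ.C ∈ cl(S), and
- C ∈ τ implies ∃ρ⁻.C ∈ υ, for all ∃ρ⁻.C ∈ cl(S).

We use the standard facts behind type elimination [16]. The graph U is valid, each node τ has type τ, and U is computable in time 2^O(n). For every valid decoration G, the type map is a strict witnessed homomorphism G → U.

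The type graph depends on how the shapes are written. We now remove that dependence.

**Definition 6 (Reflecting Homomorphism).** A homomorphism k: Y → Y′ is *reflecting* if, for every valid decoration G and every frame map m: G → Y, the map m is a homomorphism whenever km is. Neither Y nor Y′ needs to be valid.

Intuitively, k adds only concept names that no valid graph could use. Strict homomorphisms are reflecting, and so are composites of reflecting homomorphisms.

**Definition 7 (Fold, Skeleton).** In a graph Y, a node v *dominates* u ≠ v if names(u) ⊆ names(v) and roles_Y(u,w) ⊆ roles_Y(v,w) for all nodes w, including u and v. The *fold* that sends u to v and fixes all other nodes is then a homomorphism. A *skeleton* R of S is obtained from U by repeatedly deleting the node u of a reflecting fold, until no such fold remains.

**Proposition 4.** *A skeleton R is computable in time 2^O(n). Every valid decoration has a reflecting homomorphism to R.*

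**Proposition 5.** *Let R₁ and R₂ be skeletons of S₁ and S₂, and let Ψ extend an equivalence. There is a frame isomorphism α: R₁ → R₂ with the following property. For every valid decoration G, a frame map c is a homomorphism G → R₁ if and only if αc is a homomorphism ΨG → R₂.*

**Example 4.** In Example 1, both skeletons have one labelled node and one unlabelled node. Each node has a loop, and an edge leads from the labelled node to the other. For S₂, the types without predecessors fold into the node labelled B. These folds add the name B. They are still reflecting, because an instance of B needs a predecessor.

## 6 Checking Whether INTERCHANGEABLE

Skeletons forget existential constraints, so isomorphic skeletons do not suffice. We recover the missing information by counting.

### 6.1 Counting Valid Decorations

For a frame F and frame maps c, d: F → R, let Z_S(F,c,d) be the number of valid decorations of F for which both c and d are homomorphisms.

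**Proposition 6.** *S₁ and S₂ are interchangeable if and only if some frame isomorphism α: R₁ → R₂ satisfies Z_S₁(F,c,d) = Z_S₂(F,αc,αd) for all F, c, d.*

### 6.2 Signed Types

To compress these infinitely many numbers, we count configurations that have a required neighbour as all configurations minus those without one.

A *weighted structure* W is a finite structure with unary and binary relations and an integer weight on each element. For a finite structure D, put

hom(D,W) = Σ_h Π_{x∈D} wt(h(x)),

where h ranges over the homomorphisms D → W.

**Definition 8 (Signed Types).** The elements of W_S are the tuples (τ,X,u,u′), where

- τ is a node of U,
- X is a set of concepts of the form ∃ρ.C that belong to τ, and
- u, u′ are nodes of R with names(τ) ⊆ names(u) ∩ names(u′).

Such a tuple has weight (−1)^|X| and belongs to exactly one unary relation, Node_{u,u′}.

For each pair of darts e, e′ of R there is a binary relation Dart_{e,e′}. It holds from (τ,X,u,u′) to (υ,X′,v,v′) if and only if

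1. e leads from u to v, e′ leads from u′ to v′, and both have the same role ρ;
2. (τ,υ):ρ ∈ U;
3. no ∃ρ.C ∈ X has C ∈ υ, and no ∃ρ⁻.C ∈ X′ has C ∈ τ.

Let D(F,c,d) be the structure on the nodes of F with the facts Node_{c(a),d(a)}(a) for each node a, and Dart_{c(e),d(e)}(a,b) for each dart e from a to b.

**Proposition 7.** *Z_S(F,c,d) = hom(D(F,c,d), W_S).*

Two elements are *twins* if they belong to the same unary relations and have the same successors and predecessors in every binary relation. Merging twins while adding their weights does not change hom(·,W). Neither does deleting an element of weight zero. We call W *reduced* if neither step applies. The next lemma is a relational version of theorems of Lovász [14] and of Cai and Govorov [10].

**Lemma 3.** *Reduced weighted structures over the same signature are isomorphic, weights included, if and only if they have the same function hom(·,W).*

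### 6.3 The Invariant

**Definition 9 (Invariant).** Reduce W_S. The structure Inv(S) has three sorts: the nodes of R, the darts of R, and the remaining elements of W_S, coloured by their weights. It records the frame structure of R, the ternary relation Node_{u,u′}(w), and the four-place relation Dart_{e,e′}(w,w′).

No concept name or role name survives in Inv(S).

**Theorem 2.** *Nominal-free schemas S₁ and S₂ are interchangeable if and only if Inv(S₁) and Inv(S₂) are isomorphic. This holds for any choice of folds and reductions.*

> **Algorithm 1** INTERCHANGEABLE, for nominal-free schemas
>
> 1. For i = 1, 2, compute the type graph Uᵢ and fold it to a skeleton Rᵢ.
> 2. Build and reduce the signed types to obtain Inv(S₁) and Inv(S₂).
> 3. Return YES if these structures are isomorphic, and NO otherwise.

**Theorem 3.** INTERCHANGEABLE *is ExpTime-complete for nominal-free schemas. Hardness holds for Simple SHACL schemas.*

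Step 3 fits into exponential time because graph isomorphism takes quasipolynomial time [4]. Any algorithm for our problem must handle isomorphism instances of this size.

**Proposition 8.** *Isomorphism of simple undirected graphs on {0,1}ᵏ, with adjacency given by Boolean formulas, reduces in polynomial time to* INTERCHANGEABLE *for nominal-free schemas.*

## 7 Related Work

Our shapes and queries come from Seifer et al. [17], who later extended shape inference to property graphs [18]. Boneva et al. [8] show that type checking, equivalence and schema elicitation are ExpTime-complete for a class of graph transformations. In these works the transformation is part of the input. Implication between SHACL documents, studied recently by Oudshoorn et al. [15], compares schemas on unchanged data. In our problem the transformation is unknown.

Comparing schemas through invertible mappings is the subject of Hull's theory of information capacity [13]. Albert, Ioannidis and Ramakrishnan [1] prove the closest result we know: relational schemas with primary keys are equivalent under conjunctive queries only if they agree up to renaming and reordering. Examples 1 and 2 show that shapes behave differently. Groz et al. [12] study generic information capacity for a single binary relation. We know of no published decidability result for our problem over description logic schemas.

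The problem also resembles conjugacy in symbolic dynamics, where one-sided shifts and tree-shifts of finite type are compared by merging states [20, 2].

Several of our tools are borrowed. Lemma 1 is the usual filtration argument of modal logic. Folds and the homotopy used in Appendix A.8 come from the theory of dismantlable graphs [9, 11]. Negative weights were used to remove existential quantifiers by Van den Broeck, Meert and Darwiche [19]. Lemma 3 adapts [14, 10], and we prove it only to cover our signatures. Our contribution is the bound on reversible migrations, the invariance of skeletons, and the completeness of the counts.

## 8 Concluding Remarks

Whether two ALCHOI schemas admit a reversible conjunctive migration can be decided from their shapes alone. Without nominals, the problem has the same worst-case complexity as deciding whether one shape follows from others.

**Limitations.** (1) With nominals we prove decidability, but no ExpTime bound. (2) Algorithm 1 does not output the queries. They can be found by the slower search behind Theorem 1. (3) We do not treat counting, and the finiteness in Theorem 1 fails with it. If shapes force p to be a permutation of the occurring nodes, then moving a concept name k steps along p is a different reversible migration for each k.

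**Future Work.** The exact complexity with nominals remains open. So does the one-way problem, in which a migration must be undoable but need not reach every valid target graph.

## A Proofs

### A.1 Proof for Lemma 1

We use induction on the concepts in the closure. Boolean connectives are immediate.

(a) Strictness handles concept names and nominals. If a has a ρ-neighbour b satisfying C, then h(b) is a ρ-neighbour of h(a) satisfying C. The converse holds because h is witnessed.

(b) All preimages of a node agree on concept names and nominals. A witness for ∃ρ.C at a maps to a witness at hⱼ(a). Conversely, a witnessing edge at hⱼ(a) is the image of an edge (a′,b′):ρ of some Gₖ. By induction b′ satisfies C. Thus a′ satisfies ∃ρ.C, and so does a, which has the same type. ∎

### A.2 Proof for Proposition 1

Every migration q has two evident properties.

- Each individual name in q(G) occurs in G or in q.
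- If h fixes the individual names of q and h(G) ⊆ G′, then h(q(G)) ⊆ q(G′).

Let q and q′ be mutually inverse. Let O′ be the set of their individual names outside O.

Suppose that a valid G avoids O′, but some o ∈ O′ occurs in q(G). Rename o in q(G) to a fresh name o*, obtaining a valid graph K. The map h that sends o* to o and fixes everything else satisfies h(K) = q(G). Hence h(q′(K)) ⊆ G. Since o does not occur in G, the name o* does not occur in q′(K). It therefore does not occur in q(q′(K)) = K, a contradiction.

The same argument applies to q′. Thus q satisfies Definition 4 on node sets disjoint from O′. In particular, it commutes with bijections between these sets, so renaming extends it to an equivalence Φ on all node sets.

Every valid G is the image of a renamed copy avoiding O′, under a map that we may take to fix O′. The second property gives ΦG ⊆ q(G). Likewise Φ⁻¹K ⊆ q′(K) for all valid K. Taking K = q(G) gives q(G) ⊆ ΦG. ∎

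### A.3 Proof for Lemma 2

(a) Both preimages are valid by Lemma 1(a). Each is the greatest valid graph from which π is a homomorphism, to G or to ΦG respectively.

(b) Each union is the least valid graph into which all hⱼ are homomorphisms.

Equivalences preserve both descriptions. ∎

Applying (b) to an inclusion shows that an anonymous node that does not occur in G does not occur in ΦG.

### A.4 Proofs for Proposition 2 and Corollary 1

Add two nodes 1 and 2 to the node set V of G. Let π fix V and send 1 to a and 2 to b. For X ⊆ roles_G(a,b), let G[X] be π⁻¹(G) with the set of roles from 1 to 2 reduced to X. All witnesses can be found in V, so G[X] is valid by Lemma 1(a). Define (ΦG)[X] in the same way.

By Lemma 2(a), Φ maps G[roles_G(a,b)] to (ΦG)[roles_ΦG(a,b)]. The graph G[∅] is the union of the preimages of G on V ∪ {1} and on V ∪ {2}. Both parts of Lemma 2 therefore give Φ(G[∅]) = (ΦG)[∅].

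So Φ restricts to an isomorphism between the two intervals. These are the lattices of subsets of roles_G(a,b) and of roles_ΦG(a,b). Let λ^G_ab be the induced bijection on singletons.

Exchanging 1 and 2 proves the identity for inverses. A homomorphism h extends, by fixing 1 and 2, to a homomorphism G[{ρ}] → G′[{ρ}], where the second graph is built over h(a) and h(b). This map is still a homomorphism after applying Φ. Hence λ^G_ab(ρ) = λ^G′_h(a)h(b)(ρ). ∎

For the corollary, the one-node graph containing all possible assertions is valid for every Simple SHACL schema. It is the greatest graph on that node, so Φ maps this graph for σ₁ to the one for σ₂. Every graph maps homomorphically to it. Thus all λ^G_ab are restrictions of one bijection between the roles of σ₁ and σ₂ that respects inverses. ∎

### A.5 Proof for Theorem 1

Let Φ be an equivalence. Put ℓ = |cl(S₁)| + |cl(S₂)|, N = 2^ℓ and δ = N(N+2). There are at most N joint types. Call an assertion *local* if it is a concept assertion or has an argument in O. For anonymous a and b, call (a,b):ρ ∈ G the *origin* of (a,b):λ^G_ab(ρ) ∈ ΦG.

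Fix a valid G and an assertion γ ∈ ΦG. We construct a bounded query that produces γ on G and, on every valid G′, produces only assertions of ΦG′.

**The query.** We build a set of terms, a pattern P over them, and a map ν with ν(P) ⊆ G. It sends variables to anonymous nodes.

The terms of depth 0 are the names in O and one variable for each anonymous argument position of γ. The map ν sends that variable to the argument. Let γ° be γ written with these variables. If γ has two anonymous arguments, put its origin, written with the two variables, into P.

Now take a term x of depth j < δ. For each existential concept in either type of ν(x), choose a witness b in G or in ΦG, respectively. If b is anonymous, create a variable y of depth j+1 with ν(y) = b. If ν(x) is also anonymous, join x to y in P by the witnessing assertion, or by its origin if the assertion lies in ΦG.

Finally, add every local σ₁-assertion over the terms whose ν-image lies in G. There are at most (|O|+2)(ℓ+1)^δ terms, and ν(γ°) = γ.

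**Soundness.** Let G′ be valid, and let μ map the terms to its nodes with μ(P) ⊆ G′. We claim that μ(γ°) ∈ ΦG′.

Let θ: G → J be the quotient by joint types. Let κ: G′ → Q be the quotient by joint types, except that the arguments of μ(γ°) stay in singleton classes. By Lemmas 1(b) and 2(b), both quotients are valid, both maps preserve joint types, and

ΦJ = θ(ΦG), ΦQ = κ(ΦG′).

It therefore suffices to prove κμ(γ°) ∈ ΦQ.

Give each term x the colour χ(x) = (θν(x), κμ(x)), and identify χ(o) with o for o ∈ O. There are at most δ colours. So for some j < δ, every colour at depth j+1 already occurs at depth at most j. Let K₁ be the χ-image of the part of P of depth at most j+1, with the colours of these terms as nodes. The projections pr₁: K₁ → J and pr₂: K₁ → Q are homomorphisms. Types record all local assertions, so K₁ contains every local assertion whose pr₁-image lies in J.

Define a σ₂-graph K₂ on the same nodes. It contains

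- every local assertion whose pr₁-image lies in ΦJ, and
- the assertion (u,v):λ^J_pr₁(u)pr₁(v)(ρ), for every (u,v):ρ ∈ K₁ with u and v anonymous.

Every node is the colour of a term of depth at most j, and witnesses for both types of that term were provided. By Proposition 2, λ^J agrees with λ^G along θ. Hence pr₁ is strict and witnessed, both as a map K₁ → J and as a map K₂ → ΦJ. So K₁ and K₂ are valid.

Since pr₁ is a homomorphism ΦK₁ → ΦJ, the local assertions of ΦK₁ lie in K₂. Its other assertions lie in K₂ by Proposition 2. Symmetrically, Φ⁻¹K₂ ⊆ K₁. Thus ΦK₁ = K₂, and pr₂ is a homomorphism K₂ → ΦQ. By construction χ(γ°) ∈ K₂, which proves the claim.

Every variable of γ° occurs in P. Otherwise we could change ν to send it to a new isolated node, and soundness would contradict the remark in A.3. So {γ°} ← P is an SCCQ.

**Conclusion.** Up to renaming variables, only finitely many queries arise as G and γ vary. Together they compute Φ. The same holds for Φ⁻¹, so the migration is reversible. Proposition 1 gives the converse.

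To decide interchangeability, enumerate all pairs q, q′ within the bound and test each pair. Consider first-order sentences with constants that are built from atoms and equalities using ∧, ∨, ∃, and negation of formulas with at most one free variable. They belong to the guarded-negation fragment, whose finite satisfiability is decidable [6, 5].

Such sentences express validity and the distinctness of the names in O. They are closed under substituting unions of conjunctive queries for relations. Hence they express that G is valid and q(G) is not. With two fresh constants naming the arguments of an assertion, they also express that G is valid and differs from q′(q(G)) in that assertion. The pair is correct exactly when these sentences and their symmetric counterparts have no finite models. ∎

### A.6 Proof for Proposition 3

Let Φ be an equivalence, and let a decoration denote the valid graph G. Give each node its names in ΦG. Replace the role ρ of each dart from a to b by λ^G_ab(ρ). By Proposition 2, the result is a decoration denoting ΦG, and homomorphisms remain homomorphisms. The same construction for Φ⁻¹ is its inverse.

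Conversely, let Ψ be given. A decoration has two distinct darts with equal source, target and role exactly when it has a non-identity endomorphism fixing all nodes. So Ψ preserves the absence of such darts. It also preserves isomorphisms that fix all nodes. It therefore induces bijections on graphs. A node map between graphs is a homomorphism exactly when it extends to a homomorphism of decorated frames, so these bijections form an equivalence. ∎

### A.7 Proof for Proposition 4

The composite of the folds is a reflecting homomorphism ret: U → R. Composing it with the type map proves the second claim.

For the first claim, it suffices to test in time polynomial in |U| and n whether a fold of u to v in Y is reflecting. Let Y⁺ be Y with names(u) enlarged to names(v). The fold fails to be reflecting exactly when some valid G has a homomorphism m: G → Y⁺ and a node a with m(a) = u that carries a name which u lacks in Y.

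By iterated deletion, compute the greatest set Γ of pairs (τ,y) of nodes of U and Y⁺ such that

- names(τ) ⊆ names(y) in Y⁺, and
- for each ∃ρ.C ∈ τ there is (τ′,y′) ∈ Γ with C ∈ τ′, (τ,τ′):ρ ∈ U and (y,y′):ρ ∈ Y⁺.

Every pair (t_G(a), m(a)) arising from a valid G and a homomorphism m lies in Γ. Conversely, restrict the product U × Y⁺ to Γ, taking names from the first coordinate. This graph is valid by Lemma 1(a), maps to Y⁺, and realizes every pair in Γ.

Thus the fold is reflecting if and only if every (τ,u) ∈ Γ has names(τ) contained in the original names(u). ∎

### A.8 Proof for Proposition 5

We regard G and ΨG as two decorations of one frame. Let Φ be the underlying equivalence.

**Homotopy.** Call homomorphisms k, k′: Y → Y′ of graphs *adjacent* if (a,b):ρ ∈ Y implies (k(a),k′(b)):ρ ∈ Y′. This relation is symmetric, because ρ ranges over inverse roles too. Write k ≃ k′ if k and k′ are joined by a chain of reflecting homomorphisms in which consecutive members are adjacent. Composition with reflecting homomorphisms on either side preserves ≃.

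For maps between valid graphs, ≃ means the same under both decorations. Indeed, being reflecting is defined through homomorphisms between valid decorations. Adjacency says that k and k′ together form a homomorphism from the preimage of Y on Y × {0,1}, and Φ preserves this preimage by Lemma 2(a).

Every fold is adjacent to the identity. So the inclusion inc: R → U satisfies ret∘inc = id and inc∘ret ≃ id.

**Claim 1.** *If k: R → R and k ≃ id, then k = id.*

By induction along the chain, assume that k is adjacent to id. Suppose k(u) = v ≠ u. Then v dominates u. Let k₀ be the corresponding fold. If k₀m is a homomorphism, then so is km, because names(k₀(y)) ⊆ names(k(y)) for all y. Since k is reflecting, so is k₀. This contradicts the definition of a skeleton.

**Claim 2.** *The type maps f: ΦU₁ → U₂ and g: Φ⁻¹U₂ → U₁ satisfy gf ≃ id and fg ≃ id.*

Apply A.5 to Φ⁻¹. Since O = ∅, its patterns are trees rooted at a variable or at an edge. Thus each σ₁-concept name is defined by a σ₂-concept. Each σ₁-role is defined by a finite disjunction of conditions C(x) ∧ ρ(x,y) ∧ C′(y) over σ₂. By induction, every nominal-free σ₁-concept translates into a nominal-free σ₂-concept. Hence there is a number L such that the S₁-type of a node depends only on the σ₂-concepts of quantifier depth at most L that it satisfies.

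Build a σ₂-graph T in layers. Layers −L, …, 0 are copies of ΦU₁, and layers 1, …, L+1 are copies of U₂. Let π: T → U₂ be f on the first kind of layer and the identity on the second. Edges join only equal or consecutive layers. If both layers are at most 0, edges follow ΦU₁. Otherwise they follow U₂ between the π-images. The map π is strict and has witnesses inside each layer, so T is valid.

Let ιⱼ send a node a of ΦU₁ to its copy in layer j if j ≤ 0, and to the copy of f(a) in layer j otherwise. These maps are strict homomorphisms, and consecutive ones are adjacent. Hence ι₋L ≃ ι_{L+1}.

By induction on i, a node in a layer j ≤ −i satisfies the same concepts of depth at most i as its original in ΦU₁. The same holds for a node in a layer j ≥ i+1 and its original in U₂. So the type map t: Φ⁻¹T → U₁ satisfies tι₋L = id and tι_{L+1} = gf. This gives gf ≃ id. The other half is symmetric.

**The isomorphism.** Define frame maps α = ret₂∘f∘inc₁ and β = ret₁∘g∘inc₂. The maps f, g and inc₂∘ret₂ run between valid graphs, so they are reflecting homomorphisms under both decorations. Therefore

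βα = ret₁ g (inc₂ ret₂) f inc₁ ≃ ret₁ g f inc₁ ≃ id.

By Claim 1, βα is the identity on nodes. As a homomorphism of graphs, it is then the identity on darts. Symmetrically, αβ = id.

Let c: G → R₁ be a homomorphism, with G valid. Then inc₁∘c is a homomorphism between valid decorations, and hence also one under the second decoration. So αc: ΨG → R₂ is a homomorphism. The same argument with β gives the converse. ∎

### A.9 Proof for Proposition 6

Necessity follows from Propositions 1, 3 and 5.

For sufficiency, identify the frames of R₁ and R₂ along α, and fix a frame F. For a frame map c: F → R, let Belowᵢ(c) be the set of Sᵢ-valid decorations of F for which c is a homomorphism. We have

Belowᵢ(c) ⊆ Belowᵢ(d) ⇔ Z_Sᵢ(F,c,d) = Z_Sᵢ(F,c,c).

Both schemas thus define the same preorder c ≼ d on the finitely many frame maps F → R.

For each Sᵢ-valid decoration G, choose a reflecting homomorphism c_G: G → Rᵢ. Then Belowᵢ(c_G) consists of the valid G′ for which the identity is a homomorphism G′ → G. It follows that

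G ∈ Belowᵢ(d) ⇔ c_G ≼ d,

and that distinct decorations give distinct classes of the preorder. Call these classes *i-principal*.

The number Z_Sᵢ(F,d,d) counts the i-principal classes at or below the class of d. By induction over the finite order of classes, a class is 1-principal exactly when it is 2-principal. Let ΨG be the S₂-valid decoration with the same class as G. This defines a bijection, and G and ΨG have the same homomorphisms to R.

Finally, a frame map m: G → G′ between valid decorations is a homomorphism exactly when dm is one for every homomorphism d: G′ → R. One direction is composition, and for the other we take d = c_G′. This criterion is unchanged by Ψ. Proposition 3 and Theorem 1 now give a reversible migration. ∎

### A.10 Proof for Proposition 7

If c and d assign different roles to some dart, both sides are zero. Otherwise the roles of all darts are fixed.

By Lemma 1(a), the decorations being counted correspond bijectively to assignments a ↦ τ_a of nodes of U that satisfy three conditions: darts map to edges of U, names(τ_a) ⊆ names(c(a)) ∩ names(d(a)), and every existential concept in τ_a has a witness at a.

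The indicator of the last condition at a is

Π_{∃ρ.C ∈ τ_a} (1 − [∃ρ.C has no witness at a]) = Σ_X (−1)^|X| · [no member of X has a witness at a].

Multiply over all nodes and sum over the assignments satisfying the first two conditions. The nonzero terms are exactly the homomorphisms a ↦ (τ_a, X_a, c(a), d(a)) into W_S, each with its weight. ∎

### A.11 Proof for Lemma 3

Isomorphic structures clearly have the same counts. For the converse, let W₁ and W₂ be reduced and have the same counts.

Call a homomorphism *full* if it also preserves the complements of all relations, and let full(D,W) be the weighted number of such maps. Then hom(D,W) = Σ full(D′,W), where D′ ranges over the structures on the same domain that contain D. By downward induction on the facts of D, we get full(·,W₁) = full(·,W₂).

A full homomorphism can identify only twins. Hence full(W₁,W₁) is the product of all weights times the number of automorphisms of the unweighted structure. This is nonzero, so W₁ embeds in W₂. By symmetry, we may assume that both have the same unweighted structure W, with weights wt₁ and wt₂.

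Let D arise from W by replacing each element w by m_w ≥ 1 twins. A full homomorphism D → W restricts to an automorphism on every choice of one copy per element. Two choices that differ in one place give automorphisms that agree elsewhere, and hence are equal. Therefore

full(D,Wᵢ) = Σ_{π ∈ Aut(W)} Π_w wtᵢ(π(w))^{m_w}.

For distinct vectors (x_w) with nonzero entries, the functions (m_w) ↦ Π x_w^{m_w} are linearly independent, by the independence of characters. The vector wt₁ occurs in the first sum with a positive multiplicity, so it occurs in the second. Thus wt₁ = wt₂∘π for some automorphism π. ∎

### A.12 Proof for Theorem 2

Fix a frame isomorphism α: R₁ → R₂, and use it to identify the signatures of W_S₁ and W_S₂. We claim that the equalities in Proposition 6 hold exactly when hom(D,W_S₁) = hom(D,W_S₂) for every finite D.

One direction is Proposition 7. For the other, each signed type belongs to exactly one Node relation. So hom(D,W_Sᵢ) is the sum of the counts over all ways of adding one Node fact to each element of D. A summand vanishes for both schemas if some element has two different Node labels, or if a Dart fact disagrees with the labels of its endpoints.

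Close each remaining summand under passing from Dart_{e,e′}(a,b) to the fact from b to a indexed by the opposite darts. This changes neither count. The result has the form D(F,c,d), with its Dart facts as the darts of F. Proposition 7 proves the claim.

By Lemma 3, the counts agree exactly when the reduced structures are isomorphic over α. Such an isomorphism together with α is precisely an isomorphism Inv(S₁) → Inv(S₂). ∎

### A.13 Proof for Theorem 3

**Upper bound.** The structures U, R and W_S have size 2^O(n). Reduction takes time polynomial in that size, and the resulting weights have absolute value at most |W_S|. So Inv(S) is computable in time 2^O(n).

Its relations have arity at most four. The usual incidence encoding turns it into a graph of polynomial size, preserving and reflecting isomorphism. Isomorphism of graphs with v vertices is decidable in time exp((log v)^O(1)) [4]. For v = 2^O(n), this is exponential in a polynomial of n.

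**Lower bound.** Deciding whether an ELI TBox entails A₀ ⊑ B₀, for concept names A₀ and B₀, is ExpTime-hard [3]. By filtration, finite models suffice [7]. We may assume that all axioms have one of the forms A ⊑ ∃ρ.B, ∃ρ.A ⊑ B and A ⊓ A′ ⊑ B, where A, A′ and B are concept names or ⊤.

Build a Simple SHACL schema S as follows.

1. Replace ⊤ by a fresh name A_⊤. Add A ⊑ A_⊤ and ∃ρ.⊤ ⊑ A_⊤ for all original concept names A and roles ρ.
2. Replace ∃ρ.A ⊑ B by A ⊑ ∀ρ⁻.B.
3. Replace each A ⊓ A′ ⊑ B by A ⊑ ∃r.E, A′ ⊑ ∀r.E′ and E′ ⊑ ∀r⁻.B, with fresh r, E and E′.

If a valid graph has A_⊤-nodes, they form a model of the TBox. Conversely, take a finite model and label all its nodes A_⊤. For each axiom in step 3, give each A-node a new r-successor labelled E, and label that successor E′ as well if the node is in A′. The result is valid.

So the entailment holds exactly when S and S ∪ {A₀ ⊑ B₀} have the same valid graphs. In that case copying is reversible. Otherwise the second schema has strictly fewer valid graphs on some node set, and Proposition 1 rules out a reversible migration. ∎

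### A.14 Proof for Proposition 8

Let ξ(x,y) say that x and y are adjacent and x < y. Encode a vertex x by the names {Vertex} ∪ {A_{i,xᵢ} | i ≤ k}. Encode a pair satisfying ξ by {Edge} ∪ {A_{i,xᵢ}, B_{i,yᵢ} | i ≤ k}.

Shapes of polynomial total size and quantifier depth one express three requirements:

- every occurring node carries exactly the names of one code;
- p leads only from a code (x,y) to the code x;
- r leads only from a code (x,y) to the code y.

Let Y be the graph of all codes and all permitted edges, together with one isolated unlabelled node. Its frame is the given graph with every edge subdivided, plus that node. The valid decorations of a frame correspond to its frame maps into Y.

The type of a node of Y dominates every other type with the same names. Strict folds thus reduce the type graph to a copy of Y. Distinct codes are incomparable under inclusion. Folding the unlabelled node is not reflecting, because a single coded node is valid. So Y is a skeleton.

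If the two schemas are interchangeable, Proposition 5 makes these frames isomorphic. A simple graph is determined by its subdivision, so the given graphs are isomorphic. Conversely, an isomorphism of the given graphs induces a frame isomorphism that matches the unlabelled nodes. Composing with it gives a family Ψ as in Proposition 3, and Theorem 1 supplies the migration. ∎
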